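# Optimal smoothness of the policy gradient in Lipschitz Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much the Lipschitz continuity of a Markov Decision Process smooths the expected return of a parameterized policy. Let $H=1/(1-\gamma)$ be the effective horizon. The Lipschitz constant of the policy gradient found by Pirotta, Restelli and Bascetta (2015) requires a contraction condition and grows as $H^2$. The best later constant for general processes also grows as $H^2$. We prove a bound that exploits Lipschitz continuity without requiring contraction or a bounded score. Under the 2015 hypotheses the order drops to $H^{3/2}$, and to $H$ for bounded action spaces. Neither exponent can be lowered. For Gaussian policies with linear mean, we determine the worst-case Lipschitz constants of the return and of its gradient up to universal factors, for contracting and expanding dynamics alike. This identifies the largest fixed step size that guarantees improvement.

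**Keywords** Reinforcement learning · Lipschitz Markov Decision Process · Policy gradient · Smoothness · Lower bounds

## 1 Introduction

Policy-gradient methods improve a controller by moving its parameters along the gradient of the expected return. How far they can safely move depends on how quickly that gradient changes. If it is $L$-Lipschitz, the step size $1/L$ never decreases the return (Armijo 1966), so any slack in $L$ slows learning.

Pirotta et al. (2015, Theorem 3) computed such a constant for Markov Decision Processes (MDPs) with Lipschitz rewards and Kantorovich-Lipschitz transitions. Their theorem needs a bounded score and the condition $\gamma\Lambda<1$, where $\Lambda$ bounds the expansion rate of the closed loop. Later research mostly set the Lipschitz structure aside. Papini et al. (2022) showed that regularity of a stochastic policy suffices in any MDP with rewards bounded by $R$. Yuan et al. (2022) reduced their constant to
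$$R\,(G^2+F)\,H^2,\tag{1}$$
where $G^2$ bounds the second moment of the score and $F$ bounds the expected norm of its derivative. To our knowledge this is the best general constant, and it remains in use (Cesani et al. 2026). Other estimates require uniform ergodicity in total variation (Xu et al. 2020) or smooth transition log-densities (Montenegro et al. 2024). Lipschitz MDPs need have neither property.

Without contraction, value functions are still Hölder continuous, with critical exponent $\log(1/\gamma)/\log\Lambda$ (Maran et al. 2023; Wang et al. 2023). Policy noise is known to mollify the resulting rough objective (Wang et al. 2024). These results do not identify the smoothness constant.

The constant of Pirotta et al. contains the term $RFH^2$. For Gaussian policies with standard deviation $\sigma$, that term and (1) are both of order $H^2/\sigma^2$. The existing bounds therefore show no gain in order from a Lipschitz environment.

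In this paper we show that there is a gain, and we measure it. We classify the influence of an action on a reward by the delay between them. Delays inside a window are controlled jointly, through the orthogonality of scores that underlies (1). The other delays are controlled by Kantorovich duality. This yields new constants for the return (Sect. 3) and for its gradient (Sect. 4), and hence new step sizes (Sect. 5). We then construct deterministic MDPs that give matching lower bounds (Sect. 6).

## 2 Preliminaries

This section fixes the notation and the hypotheses on the environment and on the policies.

### 2.1 Markov Decision Process

We consider an MDP $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu\rangle$ with Polish state and action spaces, transition kernel $\mathcal P$, reward $|\mathcal R|\le R$, discount factor $\gamma\in(0,1)$ and initial law $\mu$. The product $\mathcal S\times\mathcal A$ carries the sum of the two metrics. Along a trajectory of a policy $\pi$, write
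$$r_t=\mathcal R(s_t,a_t),\qquad J=\sum_{t\ge0}\gamma^t\,\mathbb E\,r_t,\qquad H=\frac1{1-\gamma}.$$
Let $\mathcal F_k$ be the $\sigma$-algebra generated by $s_0,a_0,\dots,a_{k-1},s_k$. We use the operators
$$(\pi f)(s)=\int f(s,a)\,\pi(da|s),\qquad(\mathcal Pv)(s,a)=\int v(s')\,\mathcal P(ds'|s,a).$$
The expected reward after a delay of $n$ steps is $q_n=(\mathcal P\pi)^n\mathcal R$, and $Q=\sum_n\gamma^nq_n$.

### 2.2 Lipschitz MDP

We write $L$-LC for $L$-Lipschitz continuous and $\|f\|_L$ for the Lipschitz seminorm. For a signed measure $\nu$ of total mass zero, let
$$\|\nu\|_{\mathcal K}=\sup\Big\{\Big|\int f\,d\nu\Big|:\ f\text{ bounded},\ \|f\|_L\le1\Big\}.$$
Probability measures are compared in the Kantorovich distance $\|p-p'\|_{\mathcal K}$.

**Assumption 1** (Lipschitz MDP) The map $(s,a)\mapsto\mathcal P(\cdot|s,a)$ is $L_{\mathcal P}$-LC and $\mathcal R$ is $L_{\mathcal R}$-LC.

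**Assumption 2** (Lipschitz policies) For each policy considered, $s\mapsto\pi(\cdot|s)$ is $L_\pi$-LC.

Throughout, $R$ and $L_{\mathcal R}$ are positive, and $\Lambda$ is a positive number with $L_{\mathcal P}(1+L_\pi)\le\Lambda$. The next estimate is the one behind the results of Hinderer (2005) and Rachelson and Lagoudakis (2010).

**Lemma 1** *For bounded $f$, $\|\mathcal P\pi f\|_L\le\Lambda\|f\|_L$. In particular, $\|q_n\|_L\le L_{\mathcal R}\Lambda^n$.*

*Proof* Changing first the integrand and then the action law gives $\|\pi f\|_L\le(1+L_\pi)\|f\|_L$. Assumption 1 gives $\|\mathcal Pv\|_L\le L_{\mathcal P}\|v\|_L$ for bounded $v$. □

### 2.3 Policy space

The policies $\pi^\theta$ are indexed by an open convex set $\Theta\subseteq\mathbb R^d$ with the Euclidean norm. They have positive, jointly measurable densities with respect to a common reference kernel.

We say that a function $h$ has *size $(G,W)$* at a state $s$ if
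$$(\pi h)(s)=0,\qquad(\pi h^2)(s)\le G^2,\qquad\|h(s,\cdot)\,\pi(\cdot|s)\|_{\mathcal K}\le W.$$
The value $W=\infty$ is allowed.

**Assumption 3** (Policy derivatives) Along each line $x\mapsto\theta+xu$ with $\|u\|=1$, every density value $\pi(a|s)$ has a locally absolutely continuous derivative. For every $s$ and almost every $x$, the functions
$$\psi=\partial_x\pi/\pi,\qquad\chi=\partial_x^2\pi/\pi$$
have sizes $(G_1,W_1)$ and $(G_2,W_2)$ at $s$, respectively.

For comparison, we state the remaining hypotheses of Pirotta et al. (2015), in Euclidean norm and with constants uniform over $\Theta$.

**Assumption 4** (Bounded Lipschitz score) The score $\nabla_\theta\log\pi^\theta(a|s)$ has norm at most $G_1$, is $L_\psi$-LC in $(s,a)$, and is $F$-LC in $\theta$. For each $s$, the map $\theta\mapsto\pi^\theta(\cdot|s)$ is $W_1$-LC.

Assumption 4 implies Assumption 3 with $G_2=G_1^2+F$ and $W_2=\infty$. To see this, differentiate integrals of bounded functions and use $\chi=\psi^2+\partial_x\psi$. If $\mathcal A$ has diameter $D$, we may take $W_2=DG_2$, because subtracting a constant makes a 1-LC test function bounded by $D$.

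Write $\psi_k=\psi(s_k,a_k)$, $\chi_k=\chi(s_k,a_k)$ and $S_k=\sum_{i<k}\psi_i$. The $\psi_i$ are martingale differences, so $\mathbb ES_k^2\le kG_1^2$. The following standard formulas are justified in the Appendix.

**Lemma 2** *Under Assumption 3, the restriction of $J$ to a line has a locally absolutely continuous derivative. At almost every point of the line, the size bounds hold almost surely at all visited states, and*
$$J'=\sum_t\gamma^t\sum_{k\le t}\mathbb E[\psi_kr_t],\qquad J''=\sum_t\gamma^t\sum_{k\le t}\mathbb E[(\chi_k+2S_k\psi_k)\,r_t].\tag{2}$$
*If $|J''|\le L$ almost everywhere on every line, then $\nabla J$ exists and is $L$-LC.*

## 3 Lipschitz constant of the expected return

In this section we prove one estimate that applies to all the sums in (2). A *window* is a set $[p,p+m)$ of delays, where $p,m\ge0$ are integers and $m=\infty$ is allowed. Define
$$\omega(G,W)=\inf_{p,m}\Big\{RG\,\gamma^p\sqrt{\min(m,H)}+WL_{\mathcal R}\sum_{n\ge0,\ n\notin[p,p+m)}(\gamma\Lambda)^n\Big\},\tag{3}$$
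with $\infty\cdot0=0$. The full window and the empty window give, respectively,
$$\omega(G,W)\le RG\sqrt H,\qquad\omega(G,W)\le\frac{WL_{\mathcal R}}{1-\gamma\Lambda}\quad\text{if }\gamma\Lambda<1.\tag{4}$$
Windows $[p,\infty)$ correspond to the truncation used in Hölder estimates for value functions (Wang et al. 2023).

**Lemma 3** *Let Assumptions 1 and 2 hold. Let $h$ have size $(G,W)$ almost surely at all visited states, and put $h_k=h(s_k,a_k)$. Let $Z_{k,t}$ be $\mathcal F_k$-measurable with $\mathbb EZ_{k,t}^2\le v_k$, where $v_k$ is nondecreasing and $\bar v=(1-\gamma)\sum_k\gamma^kv_k<\infty$. Then*
$$\Big|\sum_t\gamma^t\sum_{k\le t}\mathbb E[Z_{k,t}h_kr_t]\Big|\le H\sqrt{\bar v}\;\omega(G,W).$$

*Proof* Fix a window and split the terms according to the delay $n=t-k$.

For a delay outside the window, the Markov property and Lemma 1 give
$$|\mathbb E[Z_{k,t}h_kr_t]|=\big|\mathbb E\big[Z_{k,t}\,\pi(hq_n)(s_k)\big]\big|\le\sqrt{v_k}\,WL_{\mathcal R}\Lambda^n.$$
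Since $\sum_k\gamma^k\sqrt{v_k}\le H\sqrt{\bar v}$, these terms contribute at most $H\sqrt{\bar v}$ times the second term of (3).

For the delays inside the window, fix $t=p+j$ with $j\ge0$. At most $\min(m,j+1)$ indices $k$ occur, and all satisfy $k\le j$. The variables $Z_{k,t}h_k$ are orthogonal, because each is $\mathcal F_{k+1}$-measurable and has zero mean given $\mathcal F_k$. Their sum therefore has second moment at most $G^2v_j\min(m,j+1)$. As $|r_t|\le R$, the total contribution is at most
$$RG\gamma^p\sum_j\gamma^j\sqrt{v_j\min(m,j+1)}\le H\sqrt{\bar v}\;RG\gamma^p\sqrt{\min(m,H)}.$$
The last step uses the Cauchy–Schwarz inequality and $(1-\gamma)\sum_j\gamma^j(j+1)=H$. Taking the infimum over windows completes the proof. □

Applying the lemma to $J'$, with $h=\psi$ and $Z_{k,t}=1$, gives the first result.

**Theorem 1** *Under Assumptions 1–3, for every $\Lambda$, the expected return is LC with constant $L_J=H\,\omega(G_1,W_1)$.*

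By (4), $L_J$ is at most the constant $W_1L_{\mathcal R}H/(1-\gamma\Lambda)$ of Pirotta et al. (2015, Theorem 1), when that constant is defined. It is also at most the constant $RG_1H^{3/2}$ of Yuan et al. (2022).

## 4 Lipschitz constant of the policy gradient

We now turn to the second derivative. We first treat general policies, and then refine the analysis for Gaussian ones.

### 4.1 General policies

**Theorem 2** *Under Assumptions 1–3, for every $\Lambda$, the policy gradient is LC with constant*
$$L_{\nabla J}=H\,\omega(G_2,W_2)+2\sqrt\gamma\,G_1H^{3/2}\,\omega(G_1,W_1).$$

*Proof* Apply Lemma 3 to the two parts of $J''$ in (2). For the first, take $h=\chi$ and $Z_{k,t}=1$. For the second, take $h=\psi$, $Z_{k,t}=S_k$ and $v_k=kG_1^2$, so that $\bar v=\gamma HG_1^2$. Conclude by Lemma 2. □

Suppose now that $\gamma\Lambda<1$, and put $L_Q=L_{\mathcal R}/(1-\gamma\Lambda)$. For a scalar parameter, the constant of Pirotta et al. (2015, Theorem 3) reads
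$$H^2\Big(RF+\frac{RL_\psi W_1}{1-\gamma\Lambda}+\gamma G_1W_1L_Q\Big)+\frac{HG_1W_1L_Q}{1-\gamma\Lambda}.$$
The same hypotheses give a smaller power of the horizon.

**Corollary 1** *Let Assumptions 1, 2 and 4 hold with $\gamma\Lambda<1$, and let $G_2=G_1^2+F$.*

*(a) The policy gradient is LC with constant $L=H^{3/2}(RG_2+2G_1W_1L_Q)$.*

*(b) If $\mathcal A$ has diameter $D<\infty$, it is also LC with constant*
$$HL_Q\Big(DG_2+\frac{2\gamma\Lambda\,W_1(2G_1+DL_\psi)}{1-\gamma\Lambda}\Big).$$

*(c) If Assumption 2 is required only at one point $\theta$, then $\|\nabla J(\hat\theta)-\nabla J(\theta)\|\le2L\|\hat\theta-\theta\|$ still holds for all $\hat\theta\in\Theta$.*

Part (a) follows from Theorem 2 and (4). Parts (b) and (c) are proved in the Appendix. Part (c) has the pointwise form of the 2015 theorem.

Fix $\Lambda<1$ and the other constants, and let $H\to\infty$. The order $H$ in (b) is unavoidable, since $J=H\,\pi^\theta\mathcal R$ in an MDP with one state. The order in (a) is also optimal, as we prove in Sect. 6.4.

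**Proposition 1** *For all $\gamma,\Lambda,R,L_{\mathcal R}$, there is an instance satisfying Assumptions 1, 2 and 4 with $\Theta=\mathbb R$, $L_{\mathcal P}=\Lambda$, $L_\pi=0$, $G_1=W_1=L_\psi=1$ and $F=3$, such that $J''(0)\ge RH^{3/2}/20$.*

### 4.2 Gaussian policies

Let $\mathcal A$ be a Euclidean space and consider
$$\pi^\theta(\cdot|s)=\mathcal N(\bar a(s),\sigma^2I),\qquad\bar a(s)=\bar a_0(s)+\Phi(s)\theta.\tag{5}$$
In operator norm, the feature matrix $\Phi$ is bounded by $M>0$ and is $L_\Phi$-LC. We allow $L_\Phi=\infty$, which imposes no constraint. Assumption 2 says that $\bar a$ is $L_\pi$-LC. Put $G=M/\sigma$.

With $a=\bar a(s)+\sigma\xi$ and $\xi$ standard normal,
$$\psi=\frac{\langle\Phi(s)u,\xi\rangle}\sigma,\qquad\chi=\psi^2-\frac{\|\Phi(s)u\|^2}{\sigma^2}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}f(a)\le\sigma^2\|f\|_L^2$ (Boucheron et al. 2013, Theorem 3.20). By the Cauchy–Schwarz inequality, Assumption 3 therefore holds with
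$$(G_1,W_1)=G\,(1,\sigma),\qquad(G_2,W_2)=\sqrt2\,G^2\,(1,\sigma).\tag{6}$$

The optimal constants are expressed through a sensitivity $B$ and a memory length $T$. If $\Lambda\ge\gamma$, set
$$B=\sum_{n\ge0}\gamma^n\min\Big\{\frac R{\sqrt H},\ \sigma L_{\mathcal R}\Lambda^n\Big\},\qquad T=H.$$
If $\Lambda<\gamma$, let $\tau=1/(1-\Lambda)$, so that $1<\tau<H$. Define
$$\varepsilon_R=\frac{\sigma\sqrt\tau\,L_{\mathcal R}}R,\qquad\varepsilon_\Phi=\frac{\sigma\sqrt\tau\,L_\Phi}M,\qquad T_\bullet=\min\Big\{H,\ \tau+\frac{\log\max(1,\varepsilon_\bullet)}{\log(1/\Lambda)}\Big\}$$
for $\bullet\in\{R,\Phi\}$, and set
$$B=R\min(1,\varepsilon_R)\sqrt{T_R},\qquad T=\max(T_R,T_\Phi).$$

The next lemma is an elementary optimization over windows, carried out in the Appendix.

**Lemma 4** *In all cases, $\omega(1,\sigma)\le2B$.*

To replace the factor $\sqrt H$ in Theorem 2 by $\sqrt T$, we must show that old scores are forgotten. Define
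$$\dot q_0=0,\qquad\dot q_{n+1}=\mathcal P\pi(\dot q_n+\psi q_n).\tag{7}$$
Equivalently, $\dot q_n(s,a)=\mathbb E[r_n\sum_{k=1}^n\psi_k\mid s_0=s,a_0=a]$. For Gaussian policies, and also under Assumption 4, these functions are bounded. The Markov property then gives
$$\Big|\sum_{k=i+1}^t\mathbb E[\psi_i\psi_kr_t]\Big|=\big|\mathbb E[\psi_i\,\dot q_{t-i}(s_i,a_i)]\big|\le W_1\|\dot q_{t-i}\|_L.\tag{8}$$

We estimate $\|\dot q_n\|_L$ by using the same noise at two states, a standard device in sensitivity analysis (see Flynn 2018). An auxiliary scalar in the induction preserves the cancellation between scores, and gives $G\sqrt n$ in place of $Gn$.

**Lemma 5** *Under Assumptions 1 and 2, the policies (5) satisfy, for all $z\in\mathbb R$ and $n\ge0$,*
$$\|\dot q_n+zq_n\|_L\le L_{\mathcal R}\Lambda^n\big(\sqrt{z^2+nG^2}+nL_\Phi\big),$$
*provided $L_\Phi<\infty$.*

*Proof* The case $n=0$ is Assumption 1. Assume the claim for $n$ and all $z$. Write $f_z=\dot q_n+zq_n$, $\psi_s=\langle\Phi(s)u,\xi\rangle/\sigma$ and $y_s=(s,\bar a(s)+\sigma\xi)$. By (7),
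$$\dot q_{n+1}+zq_{n+1}=\mathcal Pv,\qquad v(s)=\mathbb E_\xi\,f_{z+\psi_s}(y_s).$$
For two states at distance $\delta$,
$$v(s)-v(\hat s)=\mathbb E_\xi\big[f_{z+\psi_s}(y_s)-f_{z+\psi_s}(y_{\hat s})\big]+\mathbb E_\xi\big[(\psi_s-\psi_{\hat s})\,q_n(y_{\hat s})\big].$$

For every $\xi$, the points $y_s$ and $y_{\hat s}$ are at distance at most $(1+L_\pi)\delta$. Also $\mathbb E(z+\psi_s)^2\le z^2+G^2$. The induction hypothesis and Jensen's inequality bound the first term in absolute value by
$$(1+L_\pi)\,\delta\,L_{\mathcal R}\Lambda^n\big(\sqrt{z^2+(n+1)G^2}+nL_\Phi\big).$$

In the second term, $\psi_s-\psi_{\hat s}$ is centered and has standard deviation at most $L_\Phi\delta/\sigma$. By Lemma 1 and the Poincaré inequality, $q_n(y_{\hat s})$ has standard deviation at most $\sigma L_{\mathcal R}\Lambda^n$. This term is thus bounded by $\delta L_\Phi L_{\mathcal R}\Lambda^n$.

The inequality $\|\mathcal Pv\|_L\le L_{\mathcal P}\|v\|_L$ now closes the induction. □

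We can now state the main result. Fix $\gamma,\Lambda,R,L_{\mathcal R},\sigma,M,L_\Phi$. Let $L_J^*$ and $L_{\nabla J}^*$ be the suprema of the Lipschitz constants of $J$ and $\nabla J$. The suprema range over all MDPs, sets $\Theta$ and policy classes (5), in any dimensions, that satisfy Assumptions 1 and 2 with $L_{\mathcal P}(1+L_\pi)\le\Lambda$.

**Theorem 3** *There is a universal constant $c>0$ such that, for all values of the seven parameters,*
$$c\,GHB\le L_J^*\le2\,GHB,\qquad c\,G^2HB\sqrt T\le L_{\nabla J}^*\le19\,G^2HB\sqrt T.$$
*The lower bounds are attained with deterministic transitions, a compact state space in $\mathbb R^5$, scalar actions and a scalar parameter. The second is attained by a smooth $J$ with $J'(0)=0$ and $J''(0)\le-c\,G^2HB\sqrt T$.*

*Proof* We prove the upper bounds here and the lower bounds in Sect. 6.

The function $\omega$ is positively homogeneous. Thus (6), Lemma 4 and Theorems 1 and 2 give
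$$L_J^*\le2GHB,\qquad L_{\nabla J}^*\le2G^2HB\big(\sqrt2+2\sqrt H\big).$$
This settles the case $T=H$.

Suppose that $T<H$, so that $\Lambda<\gamma$ and $L_\Phi<\infty$. Put
$$\varepsilon=\max(1,\varepsilon_R,\varepsilon_\Phi),\qquad K=\Big\lceil\frac{4\log\varepsilon}{\log(1/\Lambda)}\Big\rceil,\qquad\bar K=K+\tau.$$
Then $T=\tau+\log\varepsilon/\log(1/\Lambda)$, so $\bar K\le4T$. Moreover $\Lambda^{K/2}\le\varepsilon^{-2}$.

By Lemmas 3 and 4, the terms of (2) that contain $\chi$ contribute at most $2\sqrt2\,G^2HB$. The remaining terms are twice
$$\sum_t\gamma^t\sum_{i<k\le t}\mathbb E[\psi_i\psi_kr_t].$$
We split this sum according to the age $t-i$ of the earlier score.

*Terms with $t-i<K$.* Apply Lemma 3 with $h=\psi$, taking for $Z_{k,t}$ the sum of the $\psi_i$ with $0\le i<k$ and $i>t-K$. We may take $v_k=KG^2$. The contribution is at most $2G^2HB\sqrt K\le4G^2HB\sqrt T$.

*Terms with $t-i\ge K$.* The weights $\Lambda^{n-K}/\tau$, $n\ge K$, form a probability distribution with mean at most $\bar K$. By (8), Lemma 5 with $z=0$, and Jensen's inequality, the contribution is at most
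$$HML_{\mathcal R}\sum_{n\ge K}\Lambda^n(G\sqrt n+nL_\Phi)\le G^2H\,\sigma L_{\mathcal R}\tau\,\sqrt{\bar K}\,\Lambda^K\Big(1+\varepsilon_\Phi\sqrt{\bar K/\tau}\Big).$$
We have $\sigma L_{\mathcal R}\tau=R\varepsilon_R\sqrt\tau\le\varepsilon B$ and $\bar K/\tau=1+K(1-\Lambda)\le\Lambda^{-K}$. Hence the contribution is at most
$$2\varepsilon^2\Lambda^{K/2}\,G^2HB\sqrt{\bar K}\le4G^2HB\sqrt T.$$

Altogether $|J''|\le(2\sqrt2+16)\,G^2HB\sqrt T$, and Lemma 2 applies. □

For example, if $\Lambda<\gamma$ and the noise is small enough that $\varepsilon_R,\varepsilon_\Phi\le1$, then up to universal factors
$$L_{\nabla J}^*\asymp\frac{M^2L_{\mathcal R}}{\sigma\,(1-\gamma)\,(1-\Lambda)^{3/2}}.$$
For scalar actions, (1) gives $2M^2R/(\sigma^2(1-\gamma)^2)$ instead. Since $B\le R\sqrt H$ and $T\le H$, the order in Theorem 3 never exceeds that of (1).

Table 1 lists the limiting regimes. Its second and third rows follow by splitting the series for $B$ at the index where $\Lambda^n$ is of order $1/\sigma$.

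**Table 1** Order of the smoothness constant when one parameter varies and the others are fixed. Here $\beta=\log(1/\gamma)/\log\Lambda$.

| Limit | Regime | Bound (1) | Optimal order |
|---|---|---|---|
| $\sigma\to0$ | $\gamma\Lambda<1$ | $\sigma^{-2}$ | $\sigma^{-1}$ |
| $\sigma\to0$ | $\gamma\Lambda=1$ | $\sigma^{-2}$ | $\sigma^{-1}\log(1/\sigma)$ |
| $\sigma\to0$ | $\gamma\Lambda>1$ | $\sigma^{-2}$ | $\sigma^{\beta-2}$ |
| $H\to\infty$ | $\Lambda<1$, $L_\Phi<\infty$ | $H^2$ | $H$ |
| $H\to\infty$ | $\Lambda<1$, $L_\Phi=\infty$ | $H^2$ | $H^{3/2}$ |
| $H\to\infty$ | $\Lambda\ge1$ | $H^2$ | $H^2$ |

## 5 Choosing the step size

This section applies the constants to the update $\theta^+=\theta+\alpha\nabla J(\theta)$. Let $L$ be a Lipschitz constant of the gradient, and suppose that $\theta^+\in\Theta$. Integration along the update gives the classical inequality
$$J(\theta^+)-J(\theta)\ge\alpha\Big(1-\frac{\alpha L}2\Big)\|\nabla J(\theta)\|^2.\tag{9}$$
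Call a step size *safe* if, in every instance of the class of Theorem 3, no update that stays in $\Theta$ decreases the return.

**Corollary 2** *The supremum $\alpha^*$ of the safe step sizes satisfies*
$$\frac2{19\,G^2HB\sqrt T}\le\alpha^*\le\frac2{c\,G^2HB\sqrt T}.$$

*Proof* The first inequality follows from (9). For the second, take the instance of Theorem 3 with $J'(0)=0$, and let $\kappa=-J''(0)\ge c\,G^2HB\sqrt T$. As $\theta\to0$, we have $\theta^+=(1-\alpha\kappa)\theta+o(\theta)$, and so
$$J(\theta^+)-J(\theta)=-\frac\kappa2\big((1-\alpha\kappa)^2-1\big)\theta^2+o(\theta^2).$$
If $\alpha>2/\kappa$, this is negative for all small $\theta\ne0$. □

## 6 Worst-case instances

In this section we prove the lower bounds of Theorem 3 and Proposition 1. The symbol $\gtrsim$ hides positive universal constants, and $\mathbb C^2$ carries the norm $|z|+|z'|$. The following lemma lets us work with time-dependent systems.

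**Lemma 6** *Consider a deterministic system on times $0,\dots,N$ whose state at each time ranges over a compact subset of $\mathbb C^2$. At each time, let the transition be $\Lambda$-LC, and let the reward be $L_{\mathcal R}$-LC and bounded by $R$. Let a scalar feature bounded by $M$ be either identically $M$, or $L_\Phi$-LC at each time with $L_\Phi>0$. Then a stationary MDP and a stationary feature on a compact subset of $\mathbb R\times\mathbb C^2$ realize the system with the same constants, and with zero reward after time $N$.*

*Proof* At time $N$, send the state to $0$. Add a clock coordinate $C\kappa^t$ for $0\le t\le N+1$, where $\kappa=\min(1,\Lambda)/2$, and use the sum metric. Make the last state absorbing, with reward $0$ and feature $M$.

States with equal clocks satisfy the required inequalities by hypothesis. If two clocks differ by $g>0$, their successors differ by at most $\kappa g\le\Lambda g/2$. Differences of rewards, of features and of the other state coordinates are bounded independently of $C$. The smallest possible $g$ is proportional to $C$, so all the inequalities hold for large $C$. □

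The building block is a *register* of length $m$ and scale $\varsigma$, which stores a sum of real actions as an angle. Let $j$ count the steps since the register was started. Its state $z_j\in\mathbb C$ lies on the circle of radius
$$\rho_j=\varsigma\min_{0\le k<m}\Lambda^{j-k}.$$
It starts at $z_0=\rho_0$ and evolves by
$$z_{j+1}=\Lambda y_j,\qquad y_j=\begin{cases}z_je^{\mathrm ia_j/\varsigma},&j<m,\\ z_j,&j\ge m.\end{cases}$$
For $j<m$ we have $\rho_j\le\varsigma$. Hence $y_j$ is a 1-LC function of $(z_j,a_j)$, and the transition is $\Lambda$-LC. This remains true for two registers if at most one reads the action at each step. It also remains true when a register is restarted or set to zero, since these are constant maps.

The *phase* of the register is $X=\varsigma^{-1}\sum_{k<m}a_k$. Taking real and imaginary parts of $y_j$ and $z_j$ gives two rules:

- For $j\ge m-1$, the rewards $A\cos X$ and $A\sin X$ are admissible if $|A|\le\min(R,L_{\mathcal R}\rho_j)$.
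- For $j\ge m$, the feature $A\sin X$ is admissible if $|A|\le\min(M,L_\Phi\rho_j)$.

In the Gaussian instances we take $\bar a_0=0$ and $\varsigma=\sigma\sqrt m$. Suppose the feature keeps a value $\phi$, fixed by the past, while the register reads. Then $X$ is conditionally normal with variance one, and
$$\mathbb E[e^{\mathrm iX}\mid\text{past}]=e^{-1/2}\exp(\mathrm i\theta\phi\sqrt m/\sigma).\tag{10}$$
We also use the bounds $\gamma^{H-1}\ge1/e$ and $\Lambda^{\tau-1}\ge1/e$, which follow from $\log(1/x)\le(1-x)/x$. When $\Lambda<\gamma$, the second gives
$$\Lambda^{T_\bullet-1}\ge\frac1{e\max(1,\varepsilon_\bullet)}.\tag{11}$$

### 6.1 Long memory

Let $\Lambda\ge\gamma$. Take the constant feature $M$, so that $L_\pi=0$, and let $\Theta=\mathbb R$. Start one register of length $m=\lfloor H\rfloor\ge H/2$ at time $0$. Then
$$\rho_{m-1+n}\ge\sigma\sqrt m\,\gamma^{m-1}\Lambda^n\ge\tfrac14\sigma\sqrt H\Lambda^n.$$
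At each time $m-1+n\le N$, give the admissible reward $\frac14\min(R,\sigma\sqrt HL_{\mathcal R}\Lambda^n)\cos X$. Earlier rewards are zero. By (10), for large $N$,
$$J(\theta)=C_0\cos(G\sqrt m\,\theta),\qquad C_0\gtrsim\sqrt H\,B.$$
Thus $\sup|J'|\gtrsim GHB$, $J'(0)=0$ and $-J''(0)\gtrsim G^2H^{3/2}B$. These are the required bounds.

### 6.2 Memory in the reward

Let $\Lambda<\gamma$, again with constant feature $M$ and $\Theta=\mathbb R$. Put
$$m=\Big\lfloor\frac{T_R+1}2\Big\rfloor,\qquad\ell=2m-1,\qquad A=\frac R5\min(1,\varepsilon_R).$$
Then $\ell\le T_R\le3m$ and $A\sqrt m\ge B/9$. Restart a register of length $m$ every $\ell$ steps. For $j<\ell$, (11) gives
$$L_{\mathcal R}\rho_j\ge L_{\mathcal R}\sigma\sqrt{\tau/3}\;\Lambda^{T_R-1}\ge\frac{R\min(1,\varepsilon_R)}{e\sqrt3}>A.\tag{12}$$
We may therefore give the reward $A\cos X$ during the last $m$ steps of each period, and zero otherwise.

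Within a period of length at most $H$, the discounts $\gamma^t$ differ by a factor at most $e$. Suppose that at least a quarter of the steps of each period are rewarded. After enough periods, the sum $w$ of the discounts of the rewarded steps then satisfies
$$w\ge\frac H{8e}.\tag{13}$$

Here $J(\theta)=e^{-1/2}wA\cos(G\sqrt m\,\theta)$. Hence $\sup|J'|\gtrsim GHB$, $J'(0)=0$ and $-J''(0)\gtrsim G^2HB\sqrt{T_R}$. This proves the lower bound on $L_J^*$, and the one on $L^*_{\nabla J}$ when $T\le2T_R$.

### 6.3 Memory in the features

It remains to treat $\Lambda<\gamma$ and $T=T_\Phi>2T_R$. In this case $\varepsilon_\Phi>1$. If $L_\Phi=\infty$, replace it by a finite value large enough that $T_\Phi=H$ still holds.

Keep $m,\ell,A$ from Sect. 6.2. Let $m_1$ be the largest multiple of $\ell$ not exceeding $T/2$, so that $m_1\ge T/4$. Repeat the following period, whose length is $2m_1\le H$.

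1. In the first half, the feature is $M$ and the reward is zero. A register of length $m_1$ records a phase $X$.
2. In the second half, the feature is $(M/6)\sin X$. A second register runs $m_1/\ell$ of the periods of Sect. 6.2. With $Y$ denoting its phase, the reward at the rewarded steps is $-A\sin Y$.

The rewards are admissible by (12). The feature is admissible because, by (11), the radii of the first register satisfy
$$L_\Phi\rho_j\ge L_\Phi\,\frac{\sigma\sqrt\tau}2\,\Lambda^{T_\Phi-1}\ge\frac M{2e}>\frac M6\qquad(j<2m_1).\tag{14}$$

The policy now depends on the state, with constant $|\theta|L_\Phi$. Since (12) and (14) are strict, we can build the registers and apply Lemma 6 with a rate $\Lambda'$ slightly below $\Lambda$. Choose $\Theta=(-\delta,\delta)$ with $\Lambda'(1+\delta L_\Phi)\le\Lambda$. The instance then belongs to the class.

Applying (10) first to $Y$ and then to $X$ yields
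$$J(\theta)=-e^{-1/2}wA\;\mathbb E\sin\Big(\frac{\theta G\sqrt m}6\sin X\Big)=-\frac{wA}{6e}\,G^2\sqrt{mm_1}\;\theta^2+O(|\theta|^3).$$
This function is smooth, and $w$ satisfies (13). Thus $J'(0)=0$ and $-J''(0)\gtrsim G^2HB\sqrt T$. The proof of Theorem 3 is complete. □

### 6.4 Two distant actions

We finally prove Proposition 1. For $0<\delta\le1/2$, take $\mathcal A=\{\pm1/\delta\}$ and the state-independent policy
$$\pi^\theta(\pm1/\delta)=\frac{1\pm\eta(\theta)}2,\qquad\eta(\theta)=\delta^2\big(1-\cos(\theta/\delta)\big).$$
We have $|\eta|\le1/2$, $|\eta'|\le\delta$ and $|\eta''|\le1$. The score $\pm\eta'/(1\pm\eta)$ is therefore bounded by $1$, is 3-LC in $\theta$, and is 1-LC in the action. The Kantorovich distance between two policies is $|\eta(\theta)-\eta(\hat\theta)|/\delta\le|\theta-\hat\theta|$. So Assumption 4 holds with the stated constants.

Use a register of length $m=\lfloor H\rfloor$ and scale $\sqrt m/\delta$. Choose $N$ so that $\sum_{t=m-1}^N\gamma^t\ge H/(2e)$. Then choose $\delta$ so small that $L_{\mathcal R}\rho_j\ge R$ for all $j\le N$. Give the reward $R\sin X$ at times $m-1,\dots,N$.

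With $b=m^{-1/2}$,
$$\mathbb Ee^{\mathrm iX}=(\cos b+\mathrm i\,\eta(\theta)\sin b)^m.$$
Since $\eta(0)=\eta'(0)=0$ and $\eta''(0)=1$, the second derivative of $\mathbb E\sin X$ at zero is $m\cos^{m-1}b\,\sin b$. Now $\cos^{m-1}b\ge(1-\frac1{2m})^{m-1}\ge\frac12$ and $\sin b\ge0.8\,b$. Consequently
$$J''(0)\ge\frac{RH}{2e}\cdot0.4\sqrt{H/2}\ge\frac{RH^{3/2}}{20}.\qquad\square$$

## 7 Conclusions

We have shown that Lipschitz continuity of the environment improves the order of the smoothness constant. Under the hypotheses of Pirotta et al. (2015), the optimal growth in the horizon is $H^{3/2}$, or $H$ with bounded actions. For Gaussian policies with linear mean, the optimal constant and the largest safe step size are determined up to universal factors. The threshold $\gamma\Lambda=1$ marks a change in their dependence on the noise, and a gain over $\sigma^{-2}$ persists on both sides of it.

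The lower bounds treat the product $L_{\mathcal P}(1+L_\pi)$ as a single parameter, so knowing its two factors separately may allow further gains. The step-size results assume exact gradients and known constants. Extending them to estimated quantities is left for future work.

## Appendices

### Proof of Lemma 2

Fix a line. With respect to a reference measure that does not depend on $x$, the trajectory up to time $t$ has density $p_x=\prod_{k\le t}\pi^{\theta+xu}(a_k|s_k)$. Its derivative in $x$ is locally absolutely continuous, and
$$\partial_xp_x=p_x\sum_{k\le t}\psi_k,\qquad\partial_x^2p_x=p_x\sum_{k\le t}(\chi_k+2S_k\psi_k)\quad\text{a.e.}$$

By Fubini's theorem, for almost every $x$ the size bounds hold almost surely at all visited states. For such $x$, the two derivatives have $L^1$ norms at most $(t+1)G_1$ and $(t+1)G_2+(t+1)^2G_1^2$. Both bounds are summable against $\gamma^t$. Two further applications of Fubini's theorem show that $J$ is an indefinite integral of the first series in (2), which in turn is an indefinite integral of the second.

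If $|J''|\le L$ almost everywhere on every line, then both functions $\frac L2\|\theta\|^2\pm J$ are convex. In particular $J$ is continuous, and its mollifications have Hessians between $-LI$ and $LI$. Their gradients are $L$-LC on compact convex subsets of $\Theta$. By the Arzelà–Ascoli theorem, the same holds for $J$. □

### Proof of Corollary 1(b)

Fix an action $a_*$ and put $\tilde q_n(s,a)=q_n(s,a)-q_n(s,a_*)$. By Lemma 1, $|\tilde q_n|\le DL_{\mathcal R}\Lambda^n$ and $\|\tilde q_n\|_L\le2L_{\mathcal R}\Lambda^n$. Hence
$$\|\psi\tilde q_n\|_L\le\kappa L_{\mathcal R}\Lambda^n,\qquad\kappa=2G_1+DL_\psi.$$
Since $\pi\psi=0$, we may replace $q_n$ by $\tilde q_n$ in (7). Lemma 1 and induction then give $\|\dot q_n\|_L\le n\kappa L_{\mathcal R}\Lambda^n$.

In (2), bound the terms containing $\chi$ by Lemma 3, with the empty window and $W_2=DG_2$. Bound the others by (8). This gives
$$|J''|\le HDG_2L_Q+2HW_1\kappa L_{\mathcal R}\sum_nn(\gamma\Lambda)^n.$$
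The last sum equals $\gamma\Lambda/(1-\gamma\Lambda)^2$, and Lemma 2 concludes the proof. □

### Proof of Corollary 1(c)

Let $\Delta=\|\hat\theta-\theta\|$, and mark quantities at $\hat\theta$ by a hat. Let $Q$ be the action-value function at $\theta$, which is $L_Q$-LC by Lemma 1. The performance difference identity (Kakade and Langford 2002) states that
$$J(\hat\theta)-J(\theta)=\sum_k\gamma^k\,\hat{\mathbb E}\,b(s_k),\qquad b=\hat\pi Q-\pi Q.$$

Differentiate it with respect to $\hat\theta$ in a unit direction $u$, which is legitimate because the score is bounded. With $g=\pi(\psi Q)$ and $\hat g=\hat\pi(\hat\psi Q)$, we obtain
$$\partial_uJ(\hat\theta)-\partial_uJ(\theta)=\sum_k\gamma^k\Big\{\hat{\mathbb E}[\hat S_kb(s_k)]+(\hat{\mathbb E}-\mathbb E)\,\hat g(s_k)+\mathbb E[(\hat g-g)(s_k)]\Big\}.$$

We have $|b|\le W_1L_Q\Delta$ and $|g|,|\hat g|\le W_1L_Q$. The first term in braces is thus at most $G_1\sqrt k\,W_1L_Q\Delta$ in absolute value. The same bound holds for the second term: keep $\hat g$ fixed and integrate the likelihood-ratio derivative of its expectation along the segment from $\theta$ to $\hat\theta$. Together these two terms contribute at most $2G_1W_1L_QH^{3/2}\Delta$.

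If $G_1\Delta>1$, the third term contributes at most $2W_1L_QH\le2G_1W_1L_QH\Delta$.

If $G_1\Delta\le1$, write $\hat g-g=\pi(hQ)$ with $h=(\hat\pi/\pi)\hat\psi-\psi$. Then $\pi h=0$. Since $|\hat\pi/\pi-1|\le e^{G_1\Delta}-1\le2G_1\Delta$, we also have $|h|\le(2G_1^2+F)\Delta\le2G_2\Delta$. Lemma 3 with the full window bounds the contribution by $2RG_2H^{3/2}\Delta$.

In both cases the total is at most $2L\Delta$. Taking the supremum over $u$ gives the claim. □

### Proof of Lemma 4

*Case $\Lambda\ge1$.* Use the window $[p,\infty)$, where $p$ is the first index with $\sigma L_{\mathcal R}\Lambda^p\ge R/\sqrt H$. Use the empty window if there is no such index. Since $R\gamma^p\sqrt H=\sum_{n\ge p}\gamma^nR/\sqrt H$, the expression in (3) equals $B$.

*Case $\gamma\le\Lambda<1$.* Put $b=\min(R/\sqrt H,\sigma L_{\mathcal R})$. Then (4) gives $\omega(1,\sigma)\le Hb$, while $B\ge b\sum_n\gamma^{2n}\ge Hb/2$.

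*Case $\Lambda<\gamma$.* If $\varepsilon_R\le1$, the empty window gives $\omega(1,\sigma)\le\sigma L_{\mathcal R}\tau=B$. If $\varepsilon_R>1$ and $T_R=H$, the full window gives $\omega(1,\sigma)\le R\sqrt H=B$. Otherwise take $p=0$ and $m=\lceil\log\varepsilon_R/\log(1/\Lambda)\rceil\le T_R$. Then
$$\omega(1,\sigma)\le R\sqrt m+\sigma L_{\mathcal R}\tau\Lambda^m\le R\sqrt{T_R}+R\sqrt\tau\le2B.\qquad\square$$
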